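# A Jump in the Minimax Rate for Concurrent Effects in Nonparametric Function-on-Function Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Wang, Dong, Ma, and Wang (2022) proposed a smoothing spline ANOVA model in which a functional response depends on both the current value and the whole path of a functional covariate. Their best rate for its components is $n^{-2m/(2m+1)}$ up to logarithms. We find the exact minimax rate for the concurrent components in the submodel that adds a nonparametric concurrent term to a nonparametric integral term, both of tensor product Sobolev order $m\ge2$. Whole curves are observed. The covariate has a known law and is a smooth monotone transform of a stationary Gaussian process of Matérn-type smoothness $\nu$. The errors are centered and independent of the covariate, with unknown law and bounded integrated variance. Squared error is measured on an interior range of covariate values, modulo functions of time. The rate is $n^{-(2m/\nu+2m-1)}$ for $\nu\le1/2$ and $n^{-(4m+1)/(4m+1+2\nu)}$ for $\nu>1/2$. For cubic splines the exponent thus jumps from $11$ to $9/10$. In the full four-variable model, the same threshold decides whether concurrent terms can be detected with zero type I error.

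**KEYWORDS:** Concurrent model; Minimax lower bound; Model diagnostics; Phase transition; Smoothing spline ANOVA

## 1. Introduction

When a response and a covariate are both curves, a basic question is whether the covariate acts instantaneously or through its whole path. The nonparametric concurrent model (NCM) describes the first mechanism by a term $f(t,X(t))$ (Kim, Maity, and Staicu 2018). The extended functional linear model (EFLM) describes the second by a term $\int G(t,s,X(s))ds$ (Reimherr, Sriperumbudur, and Taoufik 2018). Wang et al. (2022) embedded both in

$$Y_i(t)=\int_0^1 g(t,s,X_i(t),X_i(s))\,ds+\epsilon_i(t),\qquad i=1,\dots,n,\tag{1}$$

and used a smoothing spline analysis of variance (SS ANOVA) decomposition of $g$ to choose between them. All three of their simulation models have the combined form

$$Y_i(t)=f(t,X_i(t))+\int_0^1G(t,s,X_i(s))\,ds+\epsilon_i(t).\tag{2}$$

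Under eigenvalue and norm equivalence conditions, they bounded the squared error of each component by $n^{-2m/(2m+1)}$ up to logarithms. They gave no lower bound.

Rough covariates are known to help separate pointwise effects from other effects. Kneip, Poss, and Sarda (2016) used local variation to identify points of impact. Kneip, Liebl, and Otto (2026) proved identifiability and convergence rates in a linear model with concurrent and historical terms. Datta and Stein (2025) showed that a constant slope between two Gaussian processes on an interval can be recovered from one realization by local differencing, provided the covariate is less than half a derivative smoother than the error. They also gave necessary conditions. Huang (2026) studied identification of smooth nonlinear effects of a rough spatial covariate. To our knowledge, no minimax rate is available for the surface $f$ in (2).

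Our main result is that, under Conditions 1 and 2 below and the loss (7), the minimax risk for $f$ has exact order

$$r_n=\begin{cases}n^{-(2m/\nu+2m-1)},&0<\nu\le1/2,\\[2pt] n^{-(4m+1)/(4m+1+2\nu)},&\nu>1/2,\end{cases}\tag{3}$$

where $\nu$ is the smoothness of the covariate. The rate $n^{-2m/(2m+1)}$ can therefore be improved exactly when $\nu<1+1/(4m)$. For $\nu\le1/2$ the improvement goes far past the parametric rate $1/n$, although the data are noisy. For $\nu>1+1/(4m)$, which includes the Gaussian simulation design of Wang et al. (2022), no estimator attains their rate uniformly over a Sobolev ball.

Our second result concerns diagnostics in model (1), under the same conditions. For $\nu\le1/2$ we give a test of the EFLM with zero type I error and exponentially small type II error at each fixed alternative. For $\nu>1/2$ no such test exists.

Section 2 constructs the estimators, and Section 3 treats diagnostics. Section 4 states the minimax results. Examples and discussion follow in Sections 5 and 6. All proofs are in the supplemental materials at the end.

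## 2. Model Space and Estimation

### 2.1. SS ANOVA Models and Regularity Conditions

Fix an integer $m\ge2$. The functions $f(t,x)$, $G(t,s,z)$ and $g(t,s,x,z)$ lie in tensor products of $W_2^m[0,1]$. The squared norm $\|\cdot\|_m^2$ is the sum of the squared $L^2$ norms of all derivatives of order at most $m$ in each variable. An unmarked norm is an $L^2$ norm.

SS ANOVA components are defined by Lebesgue averaging and indexed by variable. In model (2), the concurrent components are $g_3+g_{13}=f-\int_0^1 f\,dx$.

The pairs $(X_i,Y_i)$ are iid and observed on all of $[0,1]$.

**Condition 1.** $X(t)=\Psi(Z(t))$. Here $\Psi:\mathbb R\to(0,1)$ is a $C^\infty$ bijection with $\Psi'>0$ and every derivative bounded. The process $Z$ is continuous, centered, stationary and Gaussian, with unit variance and correlation function $\rho$. Its spectral density $p$ is even and nonincreasing on $[0,\infty)$, and $p(\omega)\asymp(1+|\omega|)^{-2\nu-1}$ for some $\nu>0$.

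**Condition 2.** $\epsilon$ is a centered random element of $L^2[0,1]$, independent of $X$, with $E\|\epsilon\|^2\le\sigma^2$.

Condition 1 covers every Matérn process under the logistic or probit link. Condition 2 requires no continuity, stationarity or normality. We estimate $f$ on a fixed window $\mathcal W=[x_-,x_+]$ with $0<x_-<x_+<1$.

### 2.2. Estimation When $\nu\le1/2$

In model (1), define

$$D(t)=\int_0^1\partial_xg(t,s,X(t),X(s))\,ds.$$

For a dyadic interval $I$, write $X_I$ for the inner product of $X$ with the $L^2$-normalized Haar function on $I$, and similarly for other curves.

**Theorem 2.1 (Exact Recovery).** *Assume model (1), Conditions 1 and 2, and $\nu\le1/2$. Almost surely, for every $t$,*

$$D(t)=\lim_{J\downarrow t}\ \lim_{k\to\infty}\frac{\sum_{I\subset J,\,|I|=2^{-k}}Y_IX_I}{\sum_{I\subset J,\,|I|=2^{-k}}X_I^2},\tag{4}$$

*where $J$ runs through closed dyadic intervals shrinking to $t$.*

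Formula (4) is a localized Haar version of the differencing estimator of Datta and Stein (2025). It does not involve $\nu$, $\Psi$ or the error law.

In model (2), formula (4) reveals $u=\partial_xf$ on the graph of each $X_i$. The function $u$ lies in the reproducing kernel Hilbert space $\mathcal U=W_2^m\otimes W_2^{m-1}$. We interpolate it from the first $n'=\lfloor n/2\rfloor$ curves.

For $0\le k\le\log_2n$, cut $[0,1]$ into $2^{k_0+\lceil k/\nu\rceil}$ equal intervals $I$, where $k_0$ is a large fixed integer. Cut $\mathcal W$ into $2^k$ equal intervals $J$. Call a level-$k$ box $B=I\times J$ *good* if, among these $n'$ curves,

- some curve stays in $J$ throughout $I$; and
- when $I$ is cut into $2m$ equal parts, on each odd-numbered part the range of some curve contains $J$.

Let $\hat u_B$ minimize

$$Q_B(v)=\|\partial_t^m\partial_x^{m-1}v\|_{L^2(B)}^2+|B|\,\|v\|_{\mathcal U}^2$$

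over $v\in\mathcal U$ with $v(t,X_i(t))=D_i(t)$ for all $t$ and all $i\le n'$. Since $Q_B^{1/2}$ is an equivalent Hilbert norm, the minimizer exists and is unique. It is measurable, being the limit of interpolants at finitely many rational times.

At each point, let $\hat u=\hat u_B$ for the smallest good box $B$ containing the point, and let $\hat u=0$ if there is none. With $w$ the density of $X(t)$, set

$$\hat f(t,x)=\int_{x_-}^x\hat u(t,y)\,dy+\frac1{n-n'}\sum_{i>n'}\frac{D_i(t)-\hat u(t,X_i(t))}{w(X_i(t))}\,1\{x_-\le X_i(t)\le x\}.\tag{5}$$

Adapting the scale locally to avoid a logarithmic loss is a known device for iid point samples (Krieg, Novak, and Sonnleitner 2022). The second term of (5) is the classical control variate correction of Monte Carlo integration.

### 2.3. Estimation When $\nu>1/2$

Here we correlate $Y$ with functionals of $X$ that reproduce the concurrent term and nearly annihilate the integral term.

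Let $H_q$ be the Hermite polynomials, orthonormal for $N(0,1)$. For $q\ge1$ and $\psi\in C_c^\infty(\mathbb R)$, let $\xi_q(\psi)$ be the element of the closed linear span of $\{H_q(Z(s)):0\le s\le1\}$ with

$$E\{\xi_q(\psi)H_q(Z(s))\}=\psi(s),\qquad0\le s\le1.$$

Lemma S1(c) shows that it exists. It is linear in $\psi$.

Let $\Pi$ project $L^2[0,1]$ onto the polynomials in $y$ of degree less than $m$. Consider the map $\phi\mapsto(\phi-\Pi\phi,\ y^m\phi-\Pi(y^m\phi))$. Its first coordinate controls $\phi-\Pi\phi$, and it is injective on the finite-dimensional range of $\Pi$. Hence it is bounded below. Thus there are bounded operators $\Lambda_0,\Lambda_1$ on $L^2[0,1]$ with

$$\Lambda_0\Pi=\Lambda_1\Pi=0,\qquad\Lambda_0\phi+\Lambda_1(y^m\phi)=\phi.$$

For $r=0,1$, choose $\psi_r\in C_c^\infty(-1,2)$ equal to $y^{rm}$ on $[0,1]$, with vanishing moments of order less than $m$ on each of $[-1,0]$ and $[0,2]$.

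Given a partition of $[0,1]$ into at least two equal cells, transport these objects affinely to each cell $I$. Reverse the orientation for the last cell. This gives functions $\psi_{I,r}$ whose moments of order less than $m$ vanish on $[0,1]$. It also gives operators $\Lambda_{I,r}$, which act on restrictions to $I$ and return functions supported on $I$.

For the tuning parameters, put $a=\frac45\min(\nu,1)$. Let $\kappa_0=1/(2\nu)$ for $\nu\le1$ and $\kappa_0=3/(4\nu+2)$ for $\nu>1$. Fix $\kappa>\kappa_0$ with

$$(2\nu-a)\kappa<\tfrac12+\tfrac{2\nu}5.$$

Such a $\kappa$ exists. At $\kappa_0$ the inequality reads $3/5<1/2+2\nu/5$ for $\nu\le1$, and is equivalent to $8(\nu-1)^2+9>0$ for $\nu>1$. For $1\le q\le N^2$, take

$$h=n^{-1/(4m+1+2\nu)},\quad N=h^{-(4m+1)/(2m)},\quad h_q\asymp\min(h,q^{-\kappa}),\quad M_q\asymp Nq^{-1/2}.$$

Here $1/h_q\ge2$ and $M_q\ge1$ are integers that are constant on each block $2^l\le q<2^{l+1}$.

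Let $P_q$ be the orthogonal projection onto piecewise polynomials of degree less than $m$ on $M_q$ equal intervals. Using cells of length $h_q$, define for each observed pair

$$T_q=\sum_{I,r}\xi_q(\psi_{I,r})\,\Lambda_{I,r}Y,\qquad\Xi(t,z)=\sum_{1\le q\le N^2}(P_qT_q)(t)H_q(z).$$

Let $\mathcal E$ be the event that $|Z(t)-Z(s)|\le|t-s|^{1/2}\log n$ for all $s,t\in[0,1]$. The estimator is

$$\hat f(t,\Psi(z))=\frac1n\sum_{i=1}^n1_{\mathcal E_i}\,\Xi_i(t,z).\tag{6}$$

## 3. Model Diagnostics

The side conditions of Wang et al. (2022) include $g_{23}=g_{123}=0$. Under their side conditions, their criterion (9) for the EFLM says that $g$ does not depend on $x$.

**Theorem 3.1.** *Assume model (1) with $g_{23}=g_{123}=0$, and Condition 1.*

*(a) Let $\nu\le1/2$ and assume Condition 2. Reject the EFLM when some $D_i$, computed by (4), is not identically zero. If $g$ does not depend on $x$, the rejection probability is zero. Otherwise it equals $1-\pi(g)^n$, where $\pi(g)<1$ does not depend on the error law.*

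*(b) Let $\nu>1/2$. For every $\sigma>0$ there is a stationary Gaussian error satisfying Condition 2 under which the laws of the data for all $g$ are mutually absolutely continuous. Hence every test of size zero has power zero, and no statistic recovers $D$ almost surely for all $g$.*

## 4. Statistical Properties

### 4.1. Loss Function

A function of $t$ alone can be moved between the two terms of (2). We therefore use the seminorm

$$|f|_{\mathcal W}^2=\inf_{b\in L^2[0,1]}\int_0^1\!\!\int_{\mathcal W}\{f(t,x)-b(t)\}^2dx\,dt.\tag{7}$$

It is at most $\|g_3+g_{13}\|^2$. Our lower bounds thus also apply to the sum of the losses for $g_3$ and $g_{13}$ in Corollary 4.1 of Wang et al. (2022).

Fix $R,\sigma>0$. Let $\Theta$ consist of all $f$ and $G$ with $\|f\|_m,\|G\|_m\le R$, together with all error laws satisfying Condition 2. Positive constants $c,C$ may depend on $m,R,\sigma,\mathcal W,\Psi$ and $p$, and $n$ is taken sufficiently large.

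### 4.2. Minimax Results

**Theorem 4.1.** *In model (2) under Condition 1, with $r_n$ given by (3),*

$$c\,r_n\le\inf_{\tilde f}\sup_\Theta E|\tilde f-f|_{\mathcal W}^2\le C\,r_n.$$

*The upper bound is attained by (5) for $\nu\le1/2$ and by (6) for $\nu>1/2$.*

**Corollary 4.1.** *In the same setting, consider testing $\partial_xf\equiv0$ against $|f|^2_{\mathcal W}\ge Ar_n$ within $\Theta$. For small fixed $A$, the maximal type I and type II errors of every test sum to at least $1/2$. For every $A$, some test makes this sum at most $C/A$. When $\nu\le1/2$, the size-zero test of Theorem 3.1(a) does so.*

For $\nu>1/2$, the unfavorable error law in our proof of Theorem 4.1 depends on $n$. One fixed law is nearly as unfavorable. For $\tau>1/2$, let $\zeta_\tau$ be the centered, unit-variance, stationary Gaussian process with spectral density proportional to $(1+\omega^2)^{-\tau}$.

**Theorem 4.2.** *Assume model (2), Condition 1 and $1/2<\tau<\nu$. Suppose the errors are known to be distributed as $\sigma\zeta_\tau$. Then the minimax risk over $\|f\|_m,\|G\|_m\le R$ under loss (7) is at least $c_\tau n^{-(4m+1)/(4m+2+2\nu-2\tau)}$.*

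## 5. Examples

For cubic splines, $m=2$, Theorem 4.1 gives $r_n=n^{-e}$ with the following exponents. The exponent in Wang et al. (2022) is $4/5$.

| $\nu$ | $1/4$ | $1/2$ | $\downarrow1/2$ | $1$ | $9/8$ | $3/2$ | $5/2$ |
|---|---|---|---|---|---|---|---|
| $e$ | $19$ | $11$ | $9/10$ | $9/11$ | $4/5$ | $3/4$ | $9/14$ |

*Example 1 (Ornstein–Uhlenbeck covariate).* Take the logistic link and $\rho(t)=e^{-8|t|}$. Then $\nu=1/2$, and the minimax rate is $n^{-11}$.

*Example 2 (The simulation design).* For their models M2 and M3, Wang et al. (2022) used the logistic link and $\rho(t)=(1+8|t|)e^{-8|t|}$. Then $\nu=3/2$, and the minimax rate is $n^{-3/4}$. By Theorem 4.2 with $\tau<7/8$, the rate $n^{-4/5}$ is unattainable by a power of $n$ even under a fixed, known error law. Their corollary is conditional on their assumptions and stated for a fixed $g$. What we show is that its conclusion cannot hold uniformly for this design.

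## 6. Conclusion and Discussion

Under Conditions 1 and 2, different obstacles govern the two sides of $\nu=1/2$. For $\nu\le1/2$ the noise can be removed, and the risk comes from boxes of size $n^{-1/\nu}\times n^{-1}$ that no curve visits. For $\nu>1/2$ the risk comes from integral kernels that concentrate near $s=t$ and imitate a concurrent effect.

Independence in Condition 2 is essential for rates beyond $1/n$. The error $\epsilon(t)=\sigma\eta X(t)$, with $\eta$ an independent standard normal variable, has conditional mean zero. Under it, estimating $\theta$ in $f=\theta x$ is a normal mean problem.

The upper bounds use whole curves and the law of $X$. We make no claim about them on a fixed grid. Theorems 2.1 and 3.1 allow interactions between $X(t)$ and $X(s)$, but the upper bound in Theorem 4.1 does not.

## Supplemental Materials

### S1. Preliminaries

Write $S=Y-\epsilon$ for the signal, $\mathcal F$ for the Fourier transform, and $H^\tau$ for the Sobolev space on $\mathbb R$. We use the following standard facts. See Bogachev (1998) for those on Gaussian processes, and Tsybakov (2009, ch. 2) for the inequalities of Pinsker, Le Cam and Assouad.

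**(F1)** Derivatives of order at most $m-1$ in each variable are bounded by $C\|\cdot\|_m$ and are Hölder of order $1/2$.

**(F2)** For $\beta<\min(\nu,1)$, the $\beta$-Hölder constant of $Z$ on $[0,1]$ is finite and has Gaussian tails. For $\nu<1$, we have $1-\rho(t)\asymp|t|^{2\nu}$ on $[-1,1]$, and Dudley's bound gives $E\sup_{s,t\in I}|Z(t)-Z(s)|\le C|I|^\nu$.

**(F3)** $E\{H_q(Z(t))H_{q'}(Z(s))\}=\delta_{qq'}\rho(t-s)^q$. Also $H_q^2\le Cq^{-1/2}$ on any fixed compact set, for $q\ge1$ (Szegő 1975, sec. 8.22).

**(F4)** (Cameron–Martin.) If $v\in H^\tau$, the laws of $\zeta_\tau$ and $\zeta_\tau+v$ on a bounded interval are equivalent. Their Kullback–Leibler divergence is at most $C\|v\|_{H^\tau}^2$.

Let $p_q$ be the $q$-fold convolution of $p$, which is the spectral density of $\rho^q$.

**Lemma S1.**

*(a) The spectral density of $X$ satisfies $p_X(\omega)\le C(1+|\omega|)^{-2\nu-1}$.*

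*(b) If $\gamma>\max\{1/(2\nu),1/2\}$, then $1/p_q(\omega)\le C(q^\gamma+|\omega|^{2\nu+1}/q)$.*

*(c) $\xi_q(\psi)$ exists, and $E\xi_q(\psi)^2\le C\int|\mathcal F\psi|^2/p_q$.*

*Proof.* Let $\Omega$ be the sum and $\Omega^*$ the largest modulus of $q-1$ iid variables with density $p$. Singling out the largest of $q$ summands gives

$$p_q(\omega)=q\,E\big[p(\omega-\Omega)\,1\{|\omega-\Omega|>\Omega^*\}\big].\tag{S.1}$$

(a) On the event in (S.1), $|\omega-\Omega|\ge|\omega|/q$. Hence $p_q(\omega)\le qp(\omega/q)\le Cq^{2\nu+2}(1+|\omega|)^{-2\nu-1}$. By (F3), $p_X=\sum_{q\ge1}\Psi_q^2p_q$, where $\Psi_q$ are the Hermite coefficients of $\Psi$. These decay faster than any power, because all derivatives of $\Psi$ are bounded.

(b) Let $0<\alpha\le2$ and $\alpha<2\nu$. The summands are symmetric with finite $\alpha$th moment, so $E|\Omega|^\alpha+E(\Omega^*)^\alpha\le Cq$. For $|\omega|\ge C_0q^{1/\alpha}$ with $C_0$ large, both $|\Omega|$ and $\Omega^*$ are below $|\omega|/2$ with probability at least $1/2$. Then (S.1) gives $p_q(\omega)\ge cq|\omega|^{-2\nu-1}$.

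It remains to treat $|\omega|<C_0q^{1/\alpha}$. Convolution preserves symmetric unimodality, so there $1/p_q\le Cq^{(2\nu+1)/\alpha-1}$. For $\nu\le1$, take $\alpha$ close to $2\nu$, which makes this exponent at most $\gamma$. For $\nu>1$, take $\alpha=2$. Now $p$ is bounded with finite variance, so the standardized $p_q$ converges uniformly to the normal density (Petrov 1975, ch. VII). Hence $p_q\ge cq^{-1/2}$ on $|\omega|\le C_0q^{1/2}$.

(c) By Fourier inversion and the Cauchy–Schwarz inequality,

$$\Big|\sum_jb_j\psi(s_j)\Big|^2\le C\int\frac{|\mathcal F\psi|^2}{p_q}\ \cdot\ E\Big|\sum_jb_jH_q(Z(s_j))\Big|^2.$$

The integral is finite by (b). Apply the Riesz representation theorem. ∎

**Lemma S2.** *Let $\nu\le1/2$. There is $\eta_0>0$ such that, for closed intervals $I\subset[0,1]$ and $J\subset\mathcal W$ with $|I|^\nu\le\eta_0|J|$:*

*(a) $P\{X(I)\cap J\ne\emptyset\}\le C|J|$;*

*(b) $P\{X(I)\subset J\}\ge c|J|$;*

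*(c) if also $|I|^\nu\ge\eta_1|J|$ with $\eta_1>0$, then $P\{X(I)\supset J\}\ge c(\eta_1)|J|$.*

*Proof.* Let $I=[t_0,t_1]$ and $J'=\Psi^{-1}(J)=[z_0,z_1]$. Then $J'$ lies in a fixed compact set and $|J'|\asymp|J|$. Write $Z(t)=\rho(t-t_0)Z(t_0)+\tilde Z(t)$, where $\tilde Z$ is independent of $Z(t_0)$. By (F2), $\Delta=\sup_I|\tilde Z|$ has mean at most $C|I|^\nu$. For small $\eta_0$ we have $\rho(t-t_0)\ge1/2$ on $I$.

(a) A visit to $J'$ forces $Z(t_0)$ to lie within $C|I|^{2\nu}+2\Delta$ of $J'$. Condition on $\Delta$ and use the bounded density of $Z(t_0)$.

(b) It suffices that $Z(t_0)$ lie in the middle third of $J'$ and that $\Delta+C|I|^{2\nu}\le|J'|/3$. These events are independent. The second has probability at least $1/2$ for small $\eta_0$.

(c) With probability at least $c|J|$, $Z(t_0)\in[z_0-|J|,z_0]$. Given such a value, $Z(t_1)$ is normal with mean within $C|J|$ of $z_1$ and standard deviation at least $c\eta_1|J|$. It therefore exceeds $z_1$ with probability at least $c(\eta_1)$. ∎

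### S2. Proofs of Theorems 2.1 and 3.1

*Proof of Theorem 2.1.* Put $h=2^{-k}$. Let $v$ be a combination of Haar functions on intervals of length $h$. Its primitive has compact support and norm at most $h\|v\|$. Since $2\nu+1\le2$, we have $|\omega|^{-2\nu-1}\le h^{2\nu+1}\{1+(h\omega)^{-2}\}$. Plancherel's identity and Lemma S1(a) give

$$E\langle Z,v\rangle^2+E\langle X,v\rangle^2\le Ch^{2\nu+1}\|v\|^2.\tag{S.2}$$

If $v$ involves only three consecutive Haar functions, then also

$$E\langle Z,v\rangle^2\ge ch^{2\nu+1}\int_{|\omega|\le1/h}|\mathcal Fv|^2\ge c'h^{2\nu+1}\|v\|^2.\tag{S.3}$$

The last step follows by scaling and finite dimensionality, since a nonzero entire function cannot vanish on an interval. Thus $\lambda_k=h/EZ_I^2\asymp h^{-2\nu}$.

Fix a dyadic $J$. Unmarked sums below run over $I\subset J$ with $|I|=h$. Conditioning on $\epsilon$ and using (S.2) and Bessel's inequality,

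$$\sum_kE\Big(\lambda_k\sum\epsilon_IX_I\Big)^2\le C\sum_k2^{-k(1-2\nu)}\sum E\epsilon_I^2\le C\sigma^2.$$

So $\lambda_k\sum\epsilon_IX_I\to0$ almost surely, including when $\nu=1/2$.

The next step follows Baxter (1956). The variable $\lambda_k\sum Z_I^2$ has mean $|J|$. By (S.2), the covariance matrix of the $Z_I$ has norm at most $Ch^{2\nu+1}$. So the variance is at most $2\lambda_k^2h^{-1}(Ch^{2\nu+1})^2\le Ch$, which is summable in $k$. Hence almost surely $\lambda_k\sum Z_I^2\to|J|$ for all dyadic $J$. On this event, with $t_I$ the left endpoint of $I$,

$$\lambda_k\sum\phi(t_I)Z_I^2\to\int_J\phi\quad\text{for every continuous }\phi.$$

Finally, $S(t)=F(t,X(t))$ with $F(t,x)=\int g(t,s,x,X(s))ds$. By (F1), $F$ is Lipschitz and $\partial_xF$ is Hölder of order $1/2$. Take $\beta=0.9\nu$ in (F2). Then pathwise and uniformly in $I$, $Z_I=O(h^{1/2+\beta})$ and

$$X_I=\Psi'(Z(t_I))Z_I+O(h^{1/2+3\beta/2}),\qquad S_I=D(t_I)\Psi'(Z(t_I))Z_I+O(h^{1/2+3\beta/2}).$$

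The remainders contribute $O(h^{5\beta/2-2\nu})=O(h^{\nu/4})$ to $\lambda_k\sum S_IX_I$ and to $\lambda_k\sum X_I^2$. The inner limit in (4) is therefore $\int_JD\,\Psi'(Z)^2/\int_J\Psi'(Z)^2$. Continuity of $D$ completes the proof. ∎

*Proof of Theorem 3.1.* (a) Put $\pi(g)=P(D\equiv0)$. By Theorem 2.1, it suffices to show that $\pi(g)=1$ implies $\partial_xg\equiv0$.

The Cameron–Martin space of $Z$ on $[0,1]$ contains all smooth functions, so $Z$ has full support in $C[0,1]$. If $\pi(g)=1$, continuity gives $\int\partial_xg(t,s,y(t),y(s))ds=0$ for all $t$ and all continuous $y:[0,1]\to(0,1)$. Altering $y$ on a shrinking neighborhood of $t$ gives

$$\int_0^1\partial_xg(t,s,x,y(s))\,ds=0\quad\text{for all }t,x.$$

By bounded convergence this extends to step functions $y$. Comparing step functions that differ on one interval shows that $\partial_xg$ does not depend on $z$. Its integral over $s$ is zero.

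Thus $g-\int g\,dx$ is a function of $(t,s,x)$ with zero mean in $s$ and in $x$. It therefore equals $g_{23}+g_{123}=0$.

(b) Take $\epsilon=\sigma\zeta_\tau$ with $1/2<\tau<\min(\nu,1)$. By (F1) and (F2), $S$ is almost surely Hölder of some order above $\tau$, so it extends to an element of $H^\tau$. Apply (F4) conditionally on the covariates. For the last assertion, note that $g=0$ gives $D\equiv0$ and $g=x$ gives $D\equiv1$. ∎

### S3. Upper Bound in Theorem 4.1 for $\nu\le1/2$

**Lemma S3.** *Almost surely there is no $t\in[0,1]$ with $X(t')-X(t)=O(|t'-t|)$ as $t'\to t$.*

*Proof.* We use the argument of Dvoretzky, Erdős, and Kakutani (1961). At such a point the same bound holds for $Z$. Then for some integer $A$ and all small dyadic $h$, three consecutive coefficients satisfy $|Z_I|\le Ah^{3/2}$. By (S.3) and a union bound, this has probability at most $Ch^{-1}(Ah^{1-\nu})^3$, which tends to zero. ∎

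**Lemma S4.** *Almost surely, for every good box $B=I\times J$ and every $v\in\mathcal U$ that vanishes on the graphs of $X_1,\dots,X_{n'}$,*

$$\|v\|_{L^2(B)}\le|I|^m|J|^{m-1}\|\partial_t^m\partial_x^{m-1}v\|_{L^2(B)}.$$

*Proof.* Put $v_j=\partial_x^jv$. For $j\le m-2$, the map $x\mapsto v_j(\cdot,x)$ is absolutely continuous into the Hilbert space $W_2^m\subset C^1[0,1]$. It is differentiable everywhere if $j<m-2$, and almost everywhere if $j=m-2$.

Suppose $v_j$ vanishes on the graph of $X_i$, and let $x=X_i(t)$ be a point of differentiability. As $t'\to t$,

$$0=v_j(t',X_i(t'))-v_j(t,x)=\{v_{j+1}(t,x)+o(1)\}\{X_i(t')-X_i(t)\}+O(|t'-t|).$$

Lemma S3 forces $v_{j+1}(t,x)=0$. By induction, $v_0,\dots,v_{m-2}$ vanish on all the graphs. Moreover, for almost every $x$, $v_{m-1}(t,x)=0$ whenever some $X_i(t)=x$.

An absolutely continuous function with a zero in an interval of length $\ell$ satisfies $\|\phi\|\le\ell\|\phi'\|$ on that interval. The curve that stays in $J$ supplies such a zero in $x$ for each of $v_0,\dots,v_{m-2}$ and each $t\in I$. Hence

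$$\|v\|_{L^2(B)}\le|J|^{m-1}\|v_{m-1}\|_{L^2(B)}.$$

For almost every $x\in J$, the crossing curves supply $m$ distinct zeros of $v_{m-1}(\cdot,x)$ in $I$. By Rolle's theorem, each of its derivatives of order less than $m$ has a zero in $I$. Hence $\|v_{m-1}\|_{L^2(B)}\le|I|^m\|\partial_t^mv_{m-1}\|_{L^2(B)}$. ∎

*Proof of the upper bound.* Put $\alpha=m/\nu+m-1$. Choose $k_0$ so that all boxes satisfy $|I|^\nu\le\eta_0|J|$. They also satisfy $|I|^\nu\ge c|J|$. By Lemma S2(b,c), a level-$k$ box fails to be good with probability at most $(m+1)\exp(-cn2^{-k})$.

The function $\hat u_B$ is an orthogonal projection of $u$ for $Q_B$, so $Q_B(u-\hat u_B)\le Q_B(u)$. For a good box at level $k$, Lemma S4 gives

$$\|\hat u_B-u\|_{L^2(B)}^2\le C2^{-2k\alpha}Q_B(u).$$

The numbers $Q_B(u)$ are nonrandom and sum to at most $2R^2$ at each level.

A box that is not at the finest level is used in $\hat u$ only if one of its boundedly many children is not good. This has probability at most $C\exp(-cn2^{-k})$. The same bound is trivial at the finest level, where $n2^{-k}<2$. A point lies in no good box only if its level-0 box is not good. Therefore

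$$E\|\hat u-u\|_{L^2([0,1]\times\mathcal W)}^2\le Ce^{-cn}+C\sum_{k\le\log_2n}2^{-2k\alpha}e^{-cn2^{-k}}\le Cn^{-2\alpha}.$$

Given the first $n'$ pairs, (5) has mean $f(t,x)-f(t,x_-)$. Since $w$ is bounded below on $\mathcal W$, its variance is at most $Cn^{-1}\int_{\mathcal W}(\hat u-u)^2(t,y)dy$. Integration gives $E|\hat f-f|_{\mathcal W}^2\le Cn^{-2\alpha-1}=Cr_n$. ∎

### S4. Upper Bound in Theorem 4.1 for $\nu>1/2$

Expand

$$f(t,\Psi(z))=\sum_{q\ge0}f_q(t)H_q(z),\qquad G(t,s,\Psi(z))=\sum_{q\ge0}G_q(t,s)H_q(z).$$

Then

$$\sum_qq^m\|f_q\|_{W_2^m}^2\le C,\qquad\sum_q\|\partial_t^m\partial_s^mG_q\|^2\le C.\tag{S.4}$$

For the first bound, use $H_q'=\sqrt qH_{q-1}$ and the chain rule. For $j<m$, the norms $\|\partial_x^jf(\cdot,x)\|_{W_2^m}$ are bounded in $x$. The term with $j=m$ carries the factor $(\Psi')^m$ and is controlled by substituting $x=\Psi(z)$. The second bound follows from the boundedness in $z$ of $\|\partial_t^m\partial_s^mG(\cdot,\cdot,z)\|$.

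Let $\|\cdot\|_*$ be the norm of $L^2([0,1]\times\Psi^{-1}(\mathcal W))$. The risk of (6) is at most a constant times

$$\Big\|E(1_{\mathcal E}\Xi)-\sum_{q\ge1}f_qH_q\Big\|_*^2+\frac1nE\|1_{\mathcal E}\Xi\|_*^2.\tag{S.5}$$

Split $\Xi=\Xi^\epsilon+\Xi^S$ according to $Y=\epsilon+S$.

*Step 1: the variables $\xi_q$.* Let $\psi=\sum b_{I,r}\psi_{I,r}$, with cells of length $h_q$. We have $\int|\omega|^{2j}|\mathcal F\psi|^2\le Ch_q^{1-2j}\sum b_{I,r}^2$. This holds for integers $j\ge0$ because the supports have bounded overlap, and for real $j\ge0$ by Hölder's inequality.

Apply Lemma S1(b,c) with $\gamma=(2\nu+1)\kappa-1$, which is admissible because $\kappa>\kappa_0$. Since $h_q^{2\nu+1}\le Cq^{-1-\gamma}$,

$$E\xi_q(\psi)^2\le C\big(h_qq^\gamma+q^{-1}h_q^{-2\nu}\big)\sum b_{I,r}^2\le Cq^{-1}h_q^{-2\nu}\sum b_{I,r}^2.\tag{S.6}$$

*Step 2: the error part.* We have $\|P_q\phi\|^2\le CM_q\|\phi\|_{L^1}^2$. So if $\phi$ is supported on one cell, then $\|P_q\phi\|^2\le C\min(1,M_qh_q)\|\phi\|^2$. Also $\sum_{I,r}\|\Lambda_{I,r}\epsilon\|^2\le C\|\epsilon\|^2$.

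Given $\epsilon$, the terms of $\Xi^\epsilon$ with different $q$ are orthogonal. Apply (S.6) for each $t$ with $b_{I,r}=(P_q\Lambda_{I,r}\epsilon)(t)$, and use (F3). This gives

$$E\|\Xi^\epsilon\|_*^2\le C\sigma^2\sum_{q\le N^2}q^{-3/2}h_q^{-2\nu}\min(1,M_qh_q).\tag{S.7}$$

*Step 3: the signal part.* On $\mathcal E$, (F1) shows that $S$ oscillates by at most $Ch_q^{1/2}\log n$ on a cell. Since $\Lambda_{I,r}$ annihilates constants, $\|\Lambda_{I,r}S\|^2\le Ch_q^2\log^2n$.

Within a dyadic block $\mathcal Q$ of indices, the cells and the projection do not depend on $q$. The block contributes the projection in $t$ of

$$\sum_{I,r}(\Lambda_{I,r}S)(t)\sum_{q\in\mathcal Q}\xi_q(\psi_{I,r})H_q(z).$$

Drop the projection, use the disjointness of the $1/h_q$ cells, and insert the deterministic bound on $\|\Lambda_{I,r}S\|$. Then take expectations using orthogonality in $q$, (S.6) and (F3). There are $O(\log n)$ blocks, so the Cauchy–Schwarz inequality across blocks gives

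$$E\|1_{\mathcal E}\Xi^S\|_*^2\le C\log^3n\sum_{q\le N^2}q^{-3/2}h_q^{1-2\nu}.\tag{S.8}$$

*Step 4: summation.* Terms with $q^{-\kappa}\ge h$ contribute $O(h^{-2\nu})$ to (S.7) and (S.8). For the other terms, $h_q\asymp q^{-\kappa}$. Since $a\le\min(1,4\nu/5)$ and $Nq^{-1/2}\ge1$,

$$h_q\le\min(1,M_qh_q)\le(M_qh_q)^a\le C(Nq^{-1/2})^{4\nu/5}q^{-a\kappa}.$$

Their total contribution is therefore at most

$$C(\log^3n)\,N^{4\nu/5}\sum_{q\ge1}q^{-3/2-2\nu/5+(2\nu-a)\kappa}.$$

The series converges by the choice of $\kappa$. Since $m\ge2$, we have $N\le h^{-9/4}$, so this expression is $O(h^{-9\nu/5}\log^3n)=o(h^{-2\nu})$. The second term of (S.5) is thus $O(h^{-2\nu}/n)=O(r_n)$.

*Step 5: bias.* By (F3) and Condition 2,

$$E\{\xi_q(\psi)Y(t)\}=f_q(t)\psi(t)+\int_0^1G_q(t,s)\psi(s)\,ds.$$

The identity defining $\Lambda_0,\Lambda_1$ gives $ET_q=f_q+e_q$, where $e_q=\sum_{I,r}\Lambda_{I,r}\int_0^1G_q(\cdot,s)\psi_{I,r}(s)ds$.

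Let $\tilde I$ be the union of $I$ and its neighbors in $[0,1]$. Both $\Lambda_{I,r}$ and integration against $\psi_{I,r}$ annihilate polynomials of degree less than $m$. Taylor's formula therefore gives

$$\|\Lambda_{I,r}\phi\|\le Ch_q^m\|\phi^{(m)}\|_{L^2(I)},\qquad\Big|\int_0^1\phi\,\psi_{I,r}\Big|\le Ch_q^{m+1/2}\|\phi^{(m)}\|_{L^2(\tilde I)}.$$

Use the first bound in $t$ and the second in $s$, and sum over cells. This yields $\|e_q\|^2\le Ch^{4m+1}\|\partial_t^m\partial_s^mG_q\|^2$.

The Gaussian density is bounded below on $\Psi^{-1}(\mathcal W)$. By Parseval's identity and (S.4),

$$\Big\|E\Xi-\sum_{q\ge1}f_qH_q\Big\|_*^2\le C\sum_{q\le N^2}\big(\|e_q\|^2+M_q^{-2m}\|f_q^{(m)}\|^2\big)+C\sum_{q>N^2}\|f_q\|^2\le C(h^{4m+1}+N^{-2m}).$$

The right side is $O(r_n)$.

Finally, $\|E(1_{\mathcal E^c}\Xi)\|_*^2\le P(\mathcal E^c)E\|\Xi\|_*^2$. The first factor is at most $Ce^{-c\log^2n}$ by (F2), because $\nu>1/2$. The second is at most a power of $n$, by Steps 2 and 3 with the bound $|S|\le C$ in place of $\mathcal E$. So the first term of (S.5) is also $O(r_n)$. ∎

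### S5. Lower Bounds

Fix a nonzero $\varphi\in C_c^\infty(0,1)$, and let $c_1$ be a small constant. In each regime we find an error law and an alternative $(f^*,G^*)$ in $\Theta$ with $|f^*|_{\mathcal W}^2\asymp r_n$. Its data law will be within total variation $1/2$ of that of $(0,0)$. Le Cam's inequality then gives the lower bound in Theorem 4.1.

*The case $\nu\le1/2$.* Let $\delta=c_1/n$ and $h=(\eta_0\delta)^{1/\nu}$, and let $x_0$ be the midpoint of $\mathcal W$. Let $\chi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Take $\epsilon=\sigma\zeta_1$, $G^*=0$ and

$$f^*(t,x)=\theta\,\varphi(t/h)\,\chi\{(x-x_0)/\delta\},\qquad\theta=c_1(h\delta)^{m-1/2}.$$

Then $\|f^*\|_m\le Cc_1\le R$, and $|f^*|_{\mathcal W}^2\asymp\theta^2h\asymp r_n$.

By Lemma S2(a), the probability that some curve visits $[0,h]\times[x_0,x_0+\delta]$ is at most $Cc_1$. Otherwise each signal is either $0$ or $\theta\varphi(\cdot/h)$, by continuity of the curves. By (F4), the conditional divergence is then at most $Cn\theta^2/h\le Cn\delta^3$, which tends to zero. By Pinsker's inequality, the total variation is at most $Cc_1+o(1)\le1/2$.

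*The case $\nu>1/2$.* Fix $1/2<\tau<\nu$ and an integer $\ell>\nu$. Let $K\in C_c^\infty(-1,1)$ have integral one and vanishing moments of orders $1,\dots,\ell$. Put

$$h=n^{-1/(4m+1+2\nu)},\quad\theta=c_1h^{2m},\quad K_h=h^{-1}K(\cdot/h),\quad\varphi_h(t)=\varphi\{(t-\tfrac12)/h\},$$

$$f^*(t,x)=\theta\varphi_h(t)(x-\tfrac12),\qquad G^*(t,s,z)=-\theta\varphi_h(t)K_h(t-s)(z-\tfrac12).$$

Scaling gives $\|f^*\|_m+\|G^*\|_m\le C\theta h^{-2m}\le R$ and $|f^*|_{\mathcal W}^2\asymp\theta^2h\asymp r_n$.

The signal is $\theta\varphi_hU$, where $U=X-K_h*X$ is centered and stationary with spectral density $p_U(\omega)=|1-\mathcal FK(h\omega)|^2p_X(\omega)$. Put $\tilde U(y)=U(\frac12+hy)$. Then

$$E|\mathcal F(\varphi\tilde U)(\lambda)|^2=\int|\mathcal F\varphi(\lambda-h\omega)|^2p_U(\omega)\,d\omega.$$

Use $1+\lambda^2\le2\{1+(\lambda-h\omega)^2\}(1+h^2\omega^2)$ and Lemma S1(a). Since $\tau<\nu<\ell$,

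$$E\|\varphi\tilde U\|_{H^\tau}^2\le C\int(1+h^2\omega^2)^\tau\min(1,|h\omega|^{2\ell})\,|\omega|^{-2\nu-1}d\omega\le Ch^{2\nu}.\tag{S.9}$$

Let $\epsilon(t)=\sigma h^{-1/2}\zeta_\tau\{(t-\frac12)/h\}$ on $[\frac12,\frac12+h]$, and $\epsilon(t)=0$ elsewhere. It satisfies Condition 2. After rescaling time, (F4) and (S.9) bound the divergence by $Cn\theta^2h^{1+2\nu}=Cc_1^2$. For small $c_1$ the total variation is at most $1/2$. ∎

*Proof of Theorem 4.2.* Now take $h=n^{-1/(4m+2+2\nu-2\tau)}$ and $\theta=c_1h^{2m+1/2}$. Sum $\lfloor1/(2h)\rfloor$ time translates of the last pair $(f^*,G^*)$, with arbitrary signs and disjoint $t$-supports in $[1/4,3/4]$. The squared norms are at most $Ch^{-1}\theta^2h^{-4m}\le R^2$.

We have $\|v(\cdot/h)\|_{H^\tau}^2\le h^{1-2\tau}\|v\|_{H^\tau}^2$. By (F4) and (S.9), changing one sign therefore gives divergence at most $Cn\theta^2h^{1-2\tau+2\nu}=Cc_1^2$. The loss is additive over disjoint time intervals, and each sign contributes order $\theta^2h$. Assouad's lemma gives risk at least $c\theta^2\asymp h^{4m+1}$. ∎

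*Proof of Corollary 4.1.* The pair $(0,0)$ belongs to the null hypothesis, so the two-point constructions give the lower bound. For the upper bound, reject when $|\hat f|_{\mathcal W}^2>Ar_n/4$ and apply Markov's inequality.

When $\nu\le1/2$, the estimator (5) is zero whenever all $D_i$ vanish identically. Hence $P(\text{all }D_i\equiv0)\,|f|_{\mathcal W}^2\le Cr_n$, and the size-zero test has type II error at most $C/A$. ∎
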